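\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,bm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{A short proof and a corrected constant for an $\alpha$-circulant
preconditioner estimate for the $L1$ subdiffusion scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhao, Gu and Ostermann discretized a subdiffusion equation by the five-point formula in space and by the $L1$ formula on a time mesh that is first graded and then uniform. Their main theorem concerns the block $\alpha$-circulant preconditioner for the uniform part. It states that the preconditioned matrix lies within $C\alpha$ of the identity, in the maximum norm of the spatial eigenbasis, with an explicit $C$ independent of the spatial eigenvalues. We prove such a bound for all $\alpha\in(0,1]$ in a few lines, by reading off one block row and without citing any matrix inequality. The bound is $\alpha\theta/(1-\alpha\theta)$ with an explicit $\theta<1$, and the norm is at least $\alpha\theta$. The printed formula for $C$ contains a miscalculated norm, and we show that it makes the inequality false on all sufficiently fine time meshes. Our bound implies the theorem with that norm corrected. We also identify the smallest constant that is independent of the spatial eigenvalues.
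\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec1}

In many disordered media, particles spread more slowly than classical diffusion predicts \cite{MK}. A standard model of this behaviour is
\begin{equation}
\label{eq1.1}
\begin{cases}
\dfrac{1}{\Gamma(1-\beta)}\displaystyle\int_0^t (t-t')^{-\beta}\,\partial_{t'}u(x,y,t')\,dt'=\kappa\Delta u+f, & (x,y,t)\in\Omega\times(0,T],\\[2mm]
u=0, & (x,y,t)\in\partial\Omega\times(0,T],\\
u(x,y,0)=u_0(x,y), & (x,y)\in\Omega,
\end{cases}
\end{equation}
where $0<\beta<1$, $\kappa>0$ and $\Omega$ is a rectangle with sides $\ell_x$ and $\ell_y$.

Solutions of Eq.~\eqref{eq1.1} are usually singular at $t=0$, which motivates graded time steps \cite{SOG,LLZ}. Uniform steps, however, give the Toeplitz structure that parallel-in-time (PinT) solvers exploit. Zhao, Gu and Ostermann \cite{ZGO} combined the two. Their all-at-once system has a graded block $\mathcal M_{11}$ with a banded preconditioner $P_1$, and a uniform block $\mathcal M_{22}$ with an $\alpha$-circulant preconditioner $P_\alpha$. Their main result \cite[Theorem 3.3]{ZGO} is the estimate
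\begin{equation}
\label{eq1.2}
\|I-P_\alpha^{-1}\mathcal M_{22}\|_{Q,\infty}\le C\alpha,\qquad \beta\in(0,1),\quad \alpha\in(0,1].
\end{equation}
Here $\|\cdot\|_{Q,\infty}$ is the maximum norm in the spatial eigenbasis, and $C$ is an explicit constant independent of the spatial eigenvalues. Their proof follows Gu and Wu \cite{GW}. It multiplies by an auxiliary triangular matrix that depends on the eigenvalue, and quotes a diagonal dominance lemma for the product. It then quotes a recursive bound for the inverse and compares the recursions for different eigenvalues.

Several related estimates are known. Lu et al.~\cite{LPS} obtained an $\mathcal O(\alpha)$ error for the $\alpha$-circulant approximate inverse under an M-matrix condition. Convergence factors of the form $c\alpha/(1-c\alpha)$ were derived for classical time integrators by Gander and Wu \cite{GaW} and Wu et al.~\cite{WZZ}. Wu and Zhou \cite{WZ} treated convolution quadratures for subdiffusion by generating functions, with $c$ logarithmic in the number of steps. Recently, Lin et al.~\cite[Lemmas 3.4 and 3.9]{LLH} gave a short proof of a spectral norm estimate for the $L1$ scheme, based on Varah's inequality \cite{Varah}. Their constant grows like $\tau^{-\beta}$ as the step size $\tau$ decreases.

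In this paper, we prove \eqref{eq1.2} directly (Theorem~\ref{th3.2}), with a constant that is less than $1/(1-\alpha)$ on every mesh when $\alpha<1$. The proof rests on one observation: every block row of the error equation contains each history weight exactly once. The tools themselves are old. Bounding the largest entry through diagonal dominance is the idea behind Varah's inequality and Hu's row-wise estimate of $\|M^{-1}N\|_\infty$ \cite{Hu}, from which our upper bound could also be deduced. The final absorption step appears in \cite[Lemma 2.5]{WZ}. None of these results is assumed below.

One qualification is necessary. \emph{With the formula for $C$ printed in \cite{ZGO}, inequality \eqref{eq1.2} is false}, because the last row sum of a matrix is taken there for its maximum row sum. We prove that it fails on all sufficiently fine time meshes (Theorem~\ref{th3.4}). We prove instead the theorem with this norm corrected (Corollary~\ref{cor3.1}), and we identify the least constant independent of the spatial eigenvalues (Theorem~\ref{th3.3}). All references to \cite{ZGO} are to its arXiv version.

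Section~\ref{sec2} recalls the all-at-once system. Section~\ref{sec3} contains the short proof, followed by the comparison with the constant of \cite{ZGO}. Section~\ref{sec4} extends the proof to other spatial matrices, and Section~\ref{sec5} concludes the paper.

\section{The all-at-once system}
\label{sec2}

\subsection{The time-stepping scheme}

Fix $0<T_0<T$, $r\ge1$ and integers $M>M_0\ge1$. Put $n=M-M_0$ and $\tau=(T-T_0)/n$. The time levels are $t_k=T_0(k/M_0)^r$ for $0\le k\le M_0$ and $t_{M_0+k}=T_0+k\tau$ for $1\le k\le n$. The scheme is
\begin{equation}
\label{eq2.1}
\sum_{l=1}^{k}a_{k,l}(\bm u^l-\bm u^{l-1})=B\bm u^k+\bm f^k,\qquad
a_{k,l}=\frac{1}{t_l-t_{l-1}}\int_{t_{l-1}}^{t_l}\frac{(t_k-t')^{-\beta}}{\Gamma(1-\beta)}\,dt'>0 .
\end{equation}
Here $B$ is the five-point Dirichlet discretization of $\kappa\Delta$ with spacings $h_x=\ell_x/N_x$ and $h_y=\ell_y/N_y$, where $N_x,N_y\ge2$. We have $B=QD_BQ^T$, where $Q$ is the orthogonal two-dimensional sine transform and $D_B$ is diagonal. The smallest eigenvalue of $-B$ is
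\begin{equation}
\label{eq2.2}
\lambda=\frac{4\kappa}{h_x^2}\sin^2\frac{\pi}{2N_x}+\frac{4\kappa}{h_y^2}\sin^2\frac{\pi}{2N_y},
\qquad 0<\lambda\le\kappa\pi^2(\ell_x^{-2}+\ell_y^{-2}).
\end{equation}

\subsection{The two diagonal blocks}

We write $I$ for an identity matrix of any order. Stacking all time levels of Eq.~\eqref{eq2.1} gives a system with matrix $A\otimes I-I\otimes B$, where $A$ is lower triangular with diagonal entries $a_{k,k}$. Let $A_{11}$ and $A_{22}$ be the leading and trailing diagonal blocks of $A$, of orders $M_0$ and $n$. Block forward substitution leaves two systems, with matrices
\[
\mathcal M_{11}=A_{11}\otimes I-I\otimes B,\qquad \mathcal M_{22}=A_{22}\otimes I-I\otimes B .
\]
The second time block is Toeplitz: $A_{22}(i,j)=\omega_{i-j}$ for $i\ge j$, where
\begin{equation}
\label{eq2.3}
\omega_0=b_0,\qquad \omega_k=b_k-b_{k-1}\quad(k\ge1),\qquad
b_k=\frac{\tau^{-\beta}}{\Gamma(2-\beta)}\big[(k+1)^{1-\beta}-k^{1-\beta}\big].
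\end{equation}
By strict concavity of $x^{1-\beta}$, the positive numbers $b_k$ decrease strictly. Hence $\omega_k<0$ for $k\ge1$, and telescoping gives
\begin{equation}
\label{eq2.4}
s:=\sum_{k=1}^{n-1}|\omega_k|=\omega_0-\delta<\omega_0,\qquad\text{where}\quad \delta:=b_{n-1}>0 .
\end{equation}

\section{Analysis of the two preconditioners}
\label{sec3}

\subsection{The banded preconditioner}

Let $\mathrm{tri}(A_{11})$ keep the main diagonal and the first two subdiagonals of $A_{11}$, and let $P_1=\mathrm{tri}(A_{11})\otimes I-I\otimes B$. For completeness we include \cite[Theorem 3.1]{ZGO}. The argument is the nilpotency argument given there, without the computation of the entries. It is not used later.

\begin{theorem}
\label{th3.1}
The minimal polynomial of $P_1^{-1}\mathcal M_{11}$ has degree at most $\lceil M_0/3\rceil$. The same bound therefore holds for the dimension of each of its Krylov subspaces.
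\end{theorem}
\noindent\textbf{Proof.}
The matrix $P_1$ is block lower triangular with positive definite diagonal blocks. Thus $P_1^{-1}$ exists and preserves the leading zero blocks of a vector. Multiplication by $P_1-\mathcal M_{11}$ creates three more leading zero blocks, or gives the zero vector. Hence $(I-P_1^{-1}\mathcal M_{11})^{\lceil M_0/3\rceil}=0$. \hfill$\Box$

\subsection{The PinT preconditioner}
\label{sec3.2}

Let $\tilde A$ be the strictly upper triangular matrix of order $n$ with $\tilde A(i,j)=\omega_{n+i-j}$ for $j>i$. For $\alpha\in(0,1]$, define
\[
A_{22}^\alpha=A_{22}+\alpha\tilde A,\qquad
P_\alpha=A_{22}^\alpha\otimes I-I\otimes B=\mathcal M_{22}+\alpha\,\tilde A\otimes I .
\]
The norm in \eqref{eq1.2} is $\|W\|_{Q,\infty}=\|(I\otimes Q^T)W(I\otimes Q)\|_\infty$. Our main result is the following.

\begin{theorem}
\label{th3.2}
Let $\beta\in(0,1)$, $\alpha\in(0,1]$ and $\theta=s/(\omega_0+\lambda)<1$. Then $P_\alpha$ is nonsingular and
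\begin{equation}
\label{eq3.1}
\|I-P_\alpha^{-1}\mathcal M_{22}\|_{Q,\infty}\le\frac{\alpha\theta}{1-\alpha\theta}\le C_*\alpha,
\qquad C_*=\frac{s}{\omega_0-\alpha s}.
\end{equation}
The constant $C_*$ is independent of $B$, and $C_*<1/(1-\alpha)$ if $\alpha<1$.
\end{theorem}
\noindent\textbf{Proof.}
After conjugating by $I\otimes Q$, we may take $B=D_B$ and use the maximum norm. Let $\bm e$ and $\bm v$ satisfy $P_\alpha\bm e=(P_\alpha-\mathcal M_{22})\bm v$, that is, $\mathcal M_{22}\bm e=\alpha(\tilde A\otimes I)(\bm v-\bm e)$. The $i$th block row reads
\begin{equation}
\label{eq3.2}
(\omega_0I-B)\bm e_i=-\sum_{k=1}^{i-1}\omega_k\,\bm e_{i-k}+\alpha\sum_{k=i}^{n-1}\omega_k\,(\bm v-\bm e)_{n+i-k}.
\end{equation}
Each of $\omega_1,\dots,\omega_{n-1}$ occurs once on the right, and the diagonal entries of $\omega_0I-B$ are at least $\omega_0+\lambda$. Hence $\|\bm e\|_\infty\le\theta\max\{\|\bm e\|_\infty,\ \alpha\|\bm v-\bm e\|_\infty\}$. Since $\theta<1$, this forces
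\[
\|\bm e\|_\infty\le\alpha\theta\|\bm v-\bm e\|_\infty\le\alpha\theta\|\bm v\|_\infty+\alpha\theta\|\bm e\|_\infty .
\]
Taking $\bm v=\bm 0$ shows that $P_\alpha$ is nonsingular. For general $\bm v$ we have $\bm e=(I-P_\alpha^{-1}\mathcal M_{22})\bm v$, which gives the first inequality in \eqref{eq3.1}. The remaining claims follow from $\theta\le s/\omega_0<1$. \hfill$\Box$

\begin{remark}
In \cite[Theorem 3.2]{ZGO}, nonsingularity is obtained by showing that the eigenvalues of $A_{22}^\alpha$ have positive real parts. We did not need this. It follows from \eqref{eq2.4} and Gershgorin's theorem, which put these eigenvalues in the disc $|z-\omega_0|\le s$.
\end{remark}

This completes the proof of an estimate of the form \eqref{eq1.2}. The rest of the section concerns only the size of the constant. We first show how little can be gained.

\begin{theorem}
\label{th3.3}
Let $\beta\in(0,1)$, $\alpha\in(0,1]$ and $F(x)=\|(A_{22}^\alpha+xI)^{-1}\tilde A\|_\infty$ for $x\ge0$. Then
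\[
\alpha\theta\le\|I-P_\alpha^{-1}\mathcal M_{22}\|_{Q,\infty}=\alpha F(\lambda)\le\alpha F(0).
\]
Moreover, $F(0)$ is the smallest $C$ for which \eqref{eq1.2} holds for all $\kappa>0$.
\end{theorem}
\noindent\textbf{Proof.}
After conjugation by $I\otimes Q$ and a permutation, $I-P_\alpha^{-1}\mathcal M_{22}$ is block diagonal with blocks $\alpha(A_{22}^\alpha+xI)^{-1}\tilde A$, where $x$ runs over the eigenvalues of $-B$. The matrices $N=\omega_0I-A_{22}^\alpha$ and $-\tilde A$ are entrywise nonnegative, and $\|N\|_\infty\le s<\omega_0$. Therefore
\[
-(A_{22}^\alpha+xI)^{-1}\tilde A=\sum_{m\ge0}\frac{N^m(-\tilde A)}{(\omega_0+x)^{m+1}},\qquad x\ge0,
\]
and every term is entrywise nonnegative and nonincreasing in $x$. So $F$ is nonincreasing, and the largest block norm occurs at $x=\lambda$. The term $m=0$ gives $F(\lambda)\ge\|\tilde A\|_\infty/(\omega_0+\lambda)=\theta$. Finally, $F$ is continuous and $\lambda\to0$ as $\kappa\to0$. \hfill$\Box$

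\subsection{Comparison with the constant of Zhao, Gu and Ostermann}
\label{sec3.3}

For $n=1$ we have $P_\alpha=\mathcal M_{22}$, so let $n\ge2$. Put $\epsilon=-\omega_1/\omega_0=2-2^{1-\beta}\in(0,1)$. Let $L$ be the lower triangular matrix of order $n$ with $L(i,j)=\epsilon^{i-j}$ for $i\ge j$. Let $R=LA_{22}^\alpha$ and $r_i=R(i,i)$, and define
\[
z_i=1+\sum_{j<i}\frac{|R(i,j)|}{r_j}z_j,\qquad
h_i=\sum_{j<i}\frac{|R(i,j)|}{r_j}h_j+\sum_{j>i}|R(i,j)|,\qquad
K=\frac{\max_i z_i/r_i}{\min_i(1-h_i/r_i)} .
\]
The constant printed in \cite[Theorem 3.3]{ZGO} is
\begin{equation}
\label{eq3.3}
C_{\rm pr}=KS,\qquad S=\sum_{m=1}^{n-1}\epsilon^m\sum_{k=n-m}^{n-1}|\omega_k| .
\end{equation}
In the proof given there, $S$ enters as the value of $\|L\tilde A\|_\infty$. In fact $S$ is the absolute sum of the last row of $L\tilde A$. That row is never the largest: since the last row of $\tilde A$ vanishes, it is $\epsilon$ times the preceding row, which is nonzero. The corrected constant is thus
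\begin{equation}
\label{eq3.4}
\widehat C=K\,\|L\tilde A\|_\infty .
\end{equation}
The next lemma checks that $K$ is well defined and bounds it on both sides.

\begin{lemma}
\label{lem3.1}
For $\beta\in(0,1)$, $\alpha\in(0,1]$ and $n\ge2$, all $r_i$ and all $1-h_i/r_i$ are positive, and
\[
\frac{1}{\omega_0-\alpha s}\le K\le\frac{\omega_0}{\delta^2}.
\]
\end{lemma}
\noindent\textbf{Proof.}
In $R(i,j)=\sum_{k\le i}\epsilon^{i-k}A_{22}^\alpha(k,j)$, only the term $k=j$ can be positive. It is absent if $j>i$. If $j<i$, it cancels the term $k=j+1$, because $\epsilon\omega_0+\omega_1=0$. Thus $R(i,j)\le0$ for $j\ne i$, and $r_i\le\omega_0$. The row sums of $A_{22}^\alpha$ are at least $\delta$ by \eqref{eq2.4}, and hence so are those of $R$. Consequently,
\[
\sum_{j\ne i}|R(i,j)|\le r_i-\delta .
\]
Induction on $i$ gives $h_i\le r_i-\delta$ and $z_i\le r_i/\delta$. So $1-h_i/r_i\ge\delta/\omega_0>0$, and the upper bound follows.

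The first row of $R$ is that of $A_{22}^\alpha$, so $r_1=\omega_0$, $z_1=1$ and $h_1=\alpha s$. Taking $i=1$ in the maximum and in the minimum gives the lower bound. \hfill$\Box$

\begin{corollary}[Theorem 3.3 of \cite{ZGO}, corrected]
\label{cor3.1}
For $\beta\in(0,1)$, $\alpha\in(0,1]$ and $n\ge2$, we have $C_*\le\widehat C$. Hence $\|I-P_\alpha^{-1}\mathcal M_{22}\|_{Q,\infty}\le\widehat C\alpha$.
\end{corollary}
\noindent\textbf{Proof.}
The first row of $L\tilde A$ has absolute sum $s$, so $\widehat C\ge s/(\omega_0-\alpha s)=C_*$. Now apply Theorem~\ref{th3.2}. \hfill$\Box$

\medskip
In other words, $C_*$ is what remains of \eqref{eq3.4} when only the first row is kept. The correction cannot be avoided, as we show next.

\begin{theorem}
\label{th3.4}
Fix $\beta\in(0,1)$, $\kappa$, $\Omega$ and $T-T_0$. For all sufficiently large $n$, inequality \eqref{eq1.2} with $C=C_{\rm pr}$ fails for every $\alpha\in(0,1]$ and every spatial mesh.
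\end{theorem}
\noindent\textbf{Proof.}
The mean value theorem gives $\delta\ge(1-\beta)n^{-\beta}\omega_0$. For second differences it gives
\[
|\omega_k|\le\beta(1-\beta)(k-1)^{-1-\beta}\omega_0\le k^{-1-\beta}\omega_0,\qquad k\ge2,
\]
and the last bound also holds for $k=1$. For $1\le m\le n-1$ we have $n-m\ge n/(m+1)$. Therefore, by Lemma~\ref{lem3.1},
\[
C_{\rm pr}\le\frac{\omega_0^2}{\delta^2}\sum_{m=1}^{n-1}\frac{m\,\epsilon^m}{(n-m)^{1+\beta}}
\le\frac{n^{\beta-1}}{(1-\beta)^2}\sum_{m\ge1}m(m+1)^2\epsilon^m .
\]
The series converges and depends only on $\beta$, so $C_{\rm pr}\to0$ uniformly in $\alpha$. On the other hand, $\omega_0\to\infty$ and $\delta/\omega_0\to0$. By \eqref{eq2.2}, $\theta=(\omega_0-\delta)/(\omega_0+\lambda)\to1$ uniformly in the spatial mesh. Thus $C_{\rm pr}<\theta$ for large $n$, and Theorem~\ref{th3.3} gives the claim. \hfill$\Box$

\medskip
\noindent\textbf{Example 1.}
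Take $n=2$, $\alpha=1/4$ and $\beta=2-\log_23$, so that $\epsilon=1/2$. Then
\[
A_{22}^\alpha=\omega_0\begin{bmatrix}1&-\frac18\\[1mm]-\frac12&1\end{bmatrix},\qquad
\tilde A=\omega_0\begin{bmatrix}0&-\frac12\\[1mm]0&0\end{bmatrix},\qquad
R=\omega_0\begin{bmatrix}1&-\frac18\\[1mm]0&\frac{15}{16}\end{bmatrix}.
\]
Hence $K=128/(105\,\omega_0)$, $S=\omega_0/4$ and $\|L\tilde A\|_\infty=\omega_0/2$, and
\[
C_{\rm pr}=\frac{32}{105}\;<\;F(0)=\frac{56}{105}\;<\;C_*=\frac{60}{105}\;<\;\widehat C=\frac{64}{105}.
\]
The printed inequality fails whenever $\lambda\le\omega_0/2$, since then $\theta\ge1/3>C_{\rm pr}$.

\begin{remark}
One could bound $\|(A_{22}^\alpha+\lambda I)^{-1}\|_\infty$ by Varah's inequality and multiply by $\|\tilde A\|_\infty$, as is done for the spectral norm in \cite{LLH}. This gives the constant $\theta/(1-\theta)$ in place of our $\theta/(1-\alpha\theta)$. That constant is unbounded as $\tau\to0$. It also does not imply Corollary~\ref{cor3.1}: in Example~1 it tends to $1>\widehat C$ as $\lambda\to0$.
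\end{remark}

\section{Extension to other spatial matrices}
\label{sec4}

The proof of Theorem~\ref{th3.2} used the diagonalization of $B$ only to bound the left side of Eq.~\eqref{eq3.2} from below. It did not use the signs of the weights. We can therefore drop both.

\begin{theorem}
\label{th4.1}
Let $\alpha\in(0,1]$, and form $\mathcal M_{22}$ and $P_\alpha$ from an arbitrary square matrix $B$ and arbitrary weights $\omega_0,\dots,\omega_{n-1}$. Suppose that, for some vector norm $|\cdot|$,
\[
|(\omega_0I-B)\bm x|\ge\gamma|\bm x|\quad\text{for all }\bm x,\qquad\text{where}\quad\gamma>s=\sum_{k=1}^{n-1}|\omega_k| .
\]
Then $\mathcal M_{22}$ and $P_\alpha$ are nonsingular. In the operator norm induced by $\|\bm v\|=\max_i|\bm v_i|$,
\[
\frac{\|P_\alpha^{-1}-\mathcal M_{22}^{-1}\|}{\|\mathcal M_{22}^{-1}\|}\le\|I-P_\alpha^{-1}\mathcal M_{22}\|\le\frac{\alpha s}{\gamma-\alpha s}.
\]
\end{theorem}
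\noindent\textbf{Proof.}
Eq.~\eqref{eq3.2} gives $\gamma\|\bm e\|\le s\max\{\|\bm e\|,\alpha\|\bm v-\bm e\|\}$. The nonsingularity of $P_\alpha$ and the second inequality follow as in Theorem~\ref{th3.2}, with $\theta=s/\gamma$. The matrix $\mathcal M_{22}$ is block triangular with nonsingular diagonal blocks. The first inequality follows from $\mathcal M_{22}^{-1}-P_\alpha^{-1}=(I-P_\alpha^{-1}\mathcal M_{22})\mathcal M_{22}^{-1}$. \hfill$\Box$

\begin{remark}
For the weights \eqref{eq2.3}, one may take $\gamma=\omega_0$ in two standard cases.
\begin{enumerate}
\item[(1)] $B+B^*$ is negative semidefinite and $|\cdot|$ is the Euclidean norm. Take the inner product with $\bm x$.
\item[(2)] $B$ is real, $-B(j,j)\ge\sum_{l\ne j}|B(j,l)|$ for all $j$, and $|\cdot|$ is the maximum norm. Use the row of a component of $\bm x$ of largest modulus.
\end{enumerate}
The five-point matrix satisfies (2), so the bound $C_*\alpha$ also holds in the ordinary norm $\|\cdot\|_\infty$.
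\end{remark}

\section{Concluding remarks}
\label{sec5}

The $\mathcal O(\alpha)$ estimate for the preconditioner $P_\alpha$ of \cite{ZGO} follows from the single block row \eqref{eq3.2} and the telescoping sum \eqref{eq2.4}. No auxiliary matrix, recursion or eigenvalue computation for $A_{22}^\alpha$ is needed. In the norm $\|\cdot\|_{Q,\infty}$, the distance of the preconditioned matrix from the identity lies between $\alpha\theta$ and $\alpha\theta/(1-\alpha\theta)$. The printed constant \eqref{eq3.3} has to be replaced, for instance by \eqref{eq3.4} or by the constant $C_*\le\widehat C$. The conclusion drawn in \cite{ZGO}, that the preconditioned matrix approaches the identity as $\alpha\to0$, is correct and holds uniformly in the time and space meshes. Our estimates use the maximum norm in time, so they complement the spectral norm estimates of \cite{LLH} and do not replace them.

\begin{thebibliography}{99}

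\bibitem{MK} R. Metzler, J. Klafter, The random walk's guide to anomalous diffusion: a fractional dynamics approach, Phys. Rep. 339 (2000) 1--77.

\bibitem{SOG} M. Stynes, E. O'Riordan, J. L. Gracia, Error analysis of a finite difference method on graded meshes for a time-fractional diffusion equation, SIAM J. Numer. Anal. 55 (2017) 1057--1079.

\bibitem{LLZ} H.-L. Liao, D. Li, J. Zhang, Sharp error estimate of the nonuniform L1 formula for linear reaction-subdiffusion equations, SIAM J. Numer. Anal. 56 (2018) 1112--1133.

\bibitem{ZGO} Y.-L. Zhao, X.-M. Gu, A. Ostermann, A preconditioning technique for an all-at-once system from Volterra subdiffusion equations with graded time steps, arXiv:2007.14636.

\bibitem{GW} X.-M. Gu, S.-L. Wu, A parallel-in-time iterative algorithm for Volterra partial integro-differential problems with weakly singular kernel, J. Comput. Phys. 417 (2020) 109576.

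\bibitem{LPS} X. Lu, H.-K. Pang, H.-W. Sun, Fast approximate inversion of a block triangular Toeplitz matrix with applications to fractional sub-diffusion equations, Numer. Linear Algebra Appl. 22 (2015) 866--882.

\bibitem{GaW} M. J. Gander, S.-L. Wu, Convergence analysis of a periodic-like waveform relaxation method for initial-value problems via the diagonalization technique, Numer. Math. 143 (2019) 489--527.

\bibitem{WZZ} S.-L. Wu, T. Zhou, Z. Zhou, Stability implies robust convergence of a class of preconditioned parallel-in-time iterative algorithms, arXiv:2102.04646.

\bibitem{WZ} S. Wu, Z. Zhou, A parallel-in-time algorithm for high-order BDF methods for diffusion and subdiffusion equations, SIAM J. Sci. Comput. 43 (2021) A3627--A3656; arXiv:2007.13125.

\bibitem{LLH} X.-L. Lin, C. Li, S. Y. Hon, On the GMRES convergence theory of block $\alpha$-circulant preconditioners for ParaDiag solvers with applications to evolutionary PDEs, arXiv:2612.23872.

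\bibitem{Varah} J. M. Varah, A lower bound for the smallest singular value of a matrix, Linear Algebra Appl. 11 (1975) 3--5.

\bibitem{Hu} J.-G. Hu, The estimation of $\|M^{-1}N\|_\infty$ and the optimally scaled matrix, J. Comput. Math. 2 (1984) 122--129.

\end{thebibliography}

\end{document}
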